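# The Sample Complexity of Best-Effort Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a large labeled source sample can help in learning a binary target task, for an *arbitrary* relation between the source and target labeling functions. The answer is given by a conditional VC-dimension $d$, which can be far smaller than the VC-dimension $D$ of the target class. With $n$ target examples, $m\ge n\log_2 n$ binary source examples and a common unknown marginal, the minimax error is $\Theta(d/n+D/m)$. With arbitrary target labels, the minimax excess error is $\Theta(\sqrt{d/n}+D/m)$. The constants are universal, and the source task need not be learnable. For general source labels, such as scores or embeddings, the same rates hold with a one-inclusion density in place of $D$. We also find the exact rate under unknown covariate shift when both tasks share a hypothesis set. For arbitrary pairs of binary domains, we give a discrepancy bound that is optimal up to a logarithmic factor for every relation.

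## 1 Introduction

A learner holds $n$ labeled examples from a target domain $\mathcal P$ and a much larger number $m$ from a source domain $\mathcal Q$. How accurate can its target predictor be? Awasthi, Cortes and Mohri (2023) call this the *best-effort adaptation* problem. They ask how the two domains should be compared and how an algorithm should use the comparison. Their answer is to measure a discrepancy and to reweight the samples.

A source can be valuable, however, without being close to the target. Its labels may follow another annotation convention, or they may be scores, tags or the outputs of related tasks. The discrepancy is then large or undefined. What the learner knows is a *relation*: a set of pairs $(g,f)$ of source and target labeling functions that can occur together. Shared representations, sparse parameter changes and label transformations are all relations, and each has been studied on its own. For a single task, the VC theorem gives the optimal rate for every hypothesis set. To our knowledge, no counterpart was known for relations between two tasks.

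Here, we prove such a theorem. Two easier problems bound the minimax rate from below. In the first, the learner is told the whole source labeling function. In the second, every training point comes with both of its labels. We show that, for every relation, the minimax rate is the sum of the rates of these two problems, up to universal constants. This holds although the learner may never see both labels of any point.

Appendix A reviews earlier work, and we mention only the closest results here. The general theory of supervised transfer compares the risks of each hypothesis in the two domains, through discrepancies (Mansour et al., 2009; Ben-David et al., 2010) or the finer moduli of Hanneke and Kpotufe (2024). As the latter authors note, this does not cover structural relations between tasks. Such relations have been analyzed in particular models (Baxter, 2000; Ben-David and Schuller, 2003; Tripuraneni et al., 2020). Our proofs build on the one-inclusion predictor of Haussler, Littlestone and Warmuth (1994) and on the partial concept classes of Alon et al. (2021).

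In Section 3, we state matching upper and lower bounds. In Section 4, we describe the algorithm. Its analysis rests on simulating the missing source labels of the target points.

In Section 5, we allow the marginals to differ and the labels of both domains to be arbitrary. In Section 6, we evaluate the bounds on examples and show that sample reweighting and joint loss minimization can fail where the minimax rate is small. The definitions come first, in Section 2.

## 2 Preliminaries

The input space $\mathcal X$ is taken to be countable, only to avoid measurability questions. Target labels lie in $\{0,1\}$ and source labels lie in an arbitrary set $\mathcal Y$. We write $\mathcal L(\mathcal P,h)$ for the zero-one loss of $h$ under $\mathcal P$, and $\mathcal P_X,\mathcal Q_X$ for the marginals. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ denotes such a constant.

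A *relation* is a nonempty set $\mathcal R$ of pairs $(g,f)$ with $g\colon\mathcal X\to\mathcal Y$ and $f\colon\mathcal X\to\{0,1\}$. Its target class is $\mathcal H=\{f:(g,f)\in\mathcal R\}$, and $D=\mathrm{VC}(\mathcal H)$. For points $U=(x_1,\dots,x_k)$ and source labels $y\in\mathcal Y^k$, define the *fiber*
$$
\mathcal H_{U,y}=\bigl\{(f(x_1),\dots,f(x_k)) : (g,f)\in\mathcal R,\ g(x_i)=y_i\text{ for all }i\bigr\}.
$$
The **conditional VC-dimension** $d$ is the largest $k$ for which some fiber equals $\{0,1\}^k$. Thus $d\le D$, and every fiber has VC-dimension at most $d$.

The second quantity describes learning from doubly labeled points. Fix $x_1,\dots,x_k$ and draw $(g,f)$ from a finitely supported prior on $\mathcal R$. Let $e_i$ be the Bayes error of predicting $f(x_i)$ from $(g(x_j),f(x_j))_{j\ne i}$. The **paired density** is
$$
\mu(m)=\sup\sum_{i=1}^k e_i ,
$$
where the supremum is over $k\le m$, the points and the prior. It is a one-inclusion density in the spirit of Daniely and Shalev-Shwartz (2014). For binary source labels, it is of order $\min\{D,m\}$.

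**Lemma 1.** *We have $\mu(m)\le D$. If $\mathcal Y$ is finite, then $\mu(m)\ge \min\{D,m\}/(20\log_2(2|\mathcal Y|))$.*

The learner knows $\mathcal R$. It receives independent samples $S\sim\mathcal Q^m$ and $S'\sim\mathcal P^n$ and returns a possibly randomized predictor $\hat h$, which need not lie in $\mathcal H$.

Until Section 5, a problem consists of a pair $(g,f)\in\mathcal R$ and a distribution $\mathcal P$ on $\mathcal X\times\{0,1\}$. The source $\mathcal Q$ is the law of $(x,g(x))$ for $x\sim\mathcal P_X$. The minimax excess error is
$$
\mathsf{Exc}(m,n)=\inf_{\hat h}\ \sup_{(g,f),\,\mathcal P}\ \mathbb E\,\mathcal L(\mathcal P,\hat h)-\mathcal L(\mathcal P,f).
$$
The minimax error $\mathsf{Err}(m,n)$ is the same quantity restricted to problems with $\mathcal L(\mathcal P,f)=0$.

## 3 Dimension-based learning bounds

Our main guarantee makes no assumption on the relation beyond $d<\infty$.

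**Theorem 2.** *For any relation with $1\le d<\infty$, any $m\ge2$ and any $n\ge1$,*
$$
\mathsf{Err}(m,n)\lesssim\frac dn+\frac{\mu(m)+d\ln m}{m},
\qquad
\mathsf{Exc}(m,n)\lesssim\sqrt{\frac dn+\frac{d\ln m}{m}}+\frac{\mu(m)}{m}.
$$

The following lower bounds hold for each relation individually.

**Theorem 3.** *For any relation with $2\le d\le n\le m$,*
$$
\mathsf{Err}(m,n)\gtrsim\frac dn+\frac{\mu(m)}m,
\qquad
\mathsf{Exc}(m,n)\gtrsim\sqrt{\frac dn}+\frac{\mu(m)}m .
$$
*If $d>n\ge2$, both quantities are at least a universal constant, for every $m$.*

The proofs are in Appendix B. In best-effort adaptation the source sample is much larger than the target sample. As soon as $m\ge n\log_2n$, we have $(\ln m)/m\lesssim1/n$ and the bounds coincide.

**Corollary 4.** *For any relation with $2\le d\le n$ and any $m\ge n\log_2n$,*
$$
\mathsf{Err}(m,n)\asymp\frac dn+\frac{\mu(m)}m,
\qquad
\mathsf{Exc}(m,n)\asymp\sqrt{\frac dn}+\frac{\mu(m)}m .
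$$
*For binary source labels, $\mu(m)$ can be replaced by $\min\{D,m\}$.*

**Interpretation of the bounds.** Source data lowers the number of target labels needed for accuracy $\epsilon$ from $D/\epsilon$ to $d/\epsilon$. With arbitrary target labels, it lowers it from $D/\epsilon^2$ to $d/\epsilon^2$. No amount of source data does better. For binary labels, $O((D+d\ln(d/\epsilon))/\epsilon)$ source examples suffice in the realizable case.

The complexity of the class of source labeling functions does not appear. That class may have infinite VC-dimension, so that no accurate source predictor can be learned.

With rich source labels, $D$ may be infinite as well. The error can be driven to zero if and only if $d<\infty$ and $\mu(m)/m\to0$.

Finally, the relation need not be known exactly. By Sauer's lemma, a union of $J$ relations of conditional VC-dimension at most $d$ has conditional VC-dimension $O(d+\log J)$.

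## 4 Best-effort adaptation algorithm

The algorithm behind Theorem 2 has two stages, and each uses half of the source sample.

**Building a list.** The fiber of the first half of $S$ has at most $m^d$ elements. Each is a possible vector of target labels for those points. For each of them, we run a learner for doubly labeled data. This gives a list $L$ of at most $m^d$ predictors, one of which disagrees with $f$ on an expected mass $O(\mu(m)/m)$.

A union bound over $L$ would now give the realizable rate $d\ln m/n+\mu(m)/m$. The second stage moves the cost $\ln|L|$ from the target sample to the source sample.

**The pool game.** Fix $L$, integers $k\ge2$ and $b\ge1$, and a pool of $N=bk$ points. An *instance* consists of a pair $(g,f)\in\mathcal R$, a predictor $j\in L$ and target labels $v\in\{0,1\}^N$. An ordered tuple $U$ of $k$ distinct indices is drawn uniformly. The learner sees $U$, the values of $g$ outside $U$, and the values of $v$ on the first $k-1$ indices of $U$. It must predict $v$ at the last index. Let $\rho(\cdot,\cdot)$ denote the fraction of the pool on which two labelings differ.

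**Lemma 5.** *Let $d\ge1$. For every pool and list, there are randomized rules with the following error probabilities:*

*(a) at most $C\bigl(\frac dk+\frac{\ln|L|}N+\rho(f,j)\bigr)$ on every instance with $v=f$;*

*(b) at most $\rho(v,f)+C\bigl(\sqrt{\frac dk+\frac{\ln|L|}N}+\rho(f,j)\bigr)$ on every instance.*

To predict at $x$, the algorithm pools $x$ with the $n$ target points and with unused source points. It then plays rule (a) or (b) with $k=n+1$.

The idea of the lemma is as follows. If the source labels on $U$ were known, $f$ would lie in a known class of dimension $d$. These labels may be impossible to predict. However, the $b$ blocks of the pool together reveal at most $\ln|L|$ nats about $j$, so one block reveals little. Consequently, a random *guess* of the source labels on $U$ has a fair chance of having a fiber that passes near $j$, even if the guess is wrong. The index of the first such guess is a short piece of advice, and a few target labels can replace it.

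When $\mathcal R$ has finitely many traces on the pool, the rules solve a linear program. Its size can be exponential, and we make no claim of computational efficiency.

## 5 Shifted and noisy domains

The results of this section are proven in Appendix C.

### 5.1 Unknown covariate shift

Suppose that both samples are labeled by a pair in $\mathcal R$, and that for some $B\ge1$ and $\Delta\ge0$,
$$
\mathcal P_X(A)\le B\,\mathcal Q_X(A)+\Delta\qquad\text{for all }A\subseteq\mathcal X. \tag{1}
$$
When the two tasks share a hypothesis set, we obtain the exact rate with no condition on $m$.

**Theorem 6.** *Let $\mathcal R\subseteq\mathcal H\times\mathcal H$, $D<\infty$ and $2\le d\le n$. For every $m\ge1$, the minimax target error under (1) is of order*
$$
\min\Bigl\{1,\ \frac Dn,\ \frac dn+\frac{BD}m+\Delta\Bigr\}.
$$
*The upper bound also holds for $d=1$, and is attained without knowledge of $B$, $\Delta$ or the marginals.*

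### 5.2 Arbitrary domains

Now let $\mathcal P$ and $\mathcal Q$ be arbitrary. A pair $(g,f)\in\mathcal R$ translates the source into a distribution $\mathcal Q^{g,f}$ on $\mathcal X\times\{0,1\}$: draw $(x,y)\sim\mathcal Q$, and label $x$ by $f(x)$ if $y=g(x)$ and by $1-f(x)$ otherwise. We compare it with the target through the labeled discrepancy (Mohri and Muñoz Medina, 2012),
$$
\mathrm{Dis}(\mathcal P,\mathcal P')=\sup_{h\in\mathcal H}\,\bigl|\mathcal L(\mathcal P,h)-\mathcal L(\mathcal P',h)\bigr| .
$$
The learner can compete with the best translation, at a target cost governed by $d$.

**Theorem 7.** *Let $D<\infty$ and $n\ge2$. There is a learner such that, for any $\mathcal P$, $\mathcal Q$, $(g,f)\in\mathcal R$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
\mathcal L(\mathcal P,\hat h)&\le\sup\bigl\{\mathcal L(\mathcal P,h): h\in\mathcal H,\ \mathcal L(\mathcal Q^{g,f},h)\le\mathcal L(\mathcal Q^{g,f},f)+\epsilon_m\bigr\}+\epsilon'\\
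&\le\mathcal L(\mathcal P,f)+2\,\mathrm{Dis}(\mathcal P,\mathcal Q^{g,f})+\epsilon_m+\epsilon',
\end{aligned}
$$
*and also $\mathcal L(\mathcal P,\hat h)\le\inf_{h\in\mathcal H}\mathcal L(\mathcal P,h)+\epsilon_n$. Here*
$$
\epsilon_k=C\sqrt{\frac{D+\ln(2/\delta)}{k}},\qquad \epsilon'=C\sqrt{\frac{d\ln^2(m+1)+\ln(2/\delta)}{n}} .
$$

For the identity relation, $d=0$ and $\mathcal Q^{g,f}=\mathcal Q$. The two lines then reduce, up to $\epsilon'$, to a weak-modulus bound as in Hanneke and Kpotufe (2024) and to the usual discrepancy bound.

The first line also shows that bounded source noise leaves no residual bias. Suppose that $\Pr[y\ne g(x)\mid x]\le\eta<1/2$ under $\mathcal Q$ and that $\mathcal P_X\le B\mathcal Q_X$. Then $\mathcal L(\mathcal Q^{g,f},h)-\mathcal L(\mathcal Q^{g,f},f)\ge(1-2\eta)\mathcal Q_X(h\ne f)$, so the supremum is at most $\mathcal L(\mathcal P,f)+B\epsilon_m/(1-2\eta)$.

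The discrepancy bound is optimal for every binary relation, up to the factor $\ln(m+1)$.

**Theorem 8.** *Let $\mathcal Y=\{0,1\}$ and $1\le d\le D<\infty$. Consider all $(\mathcal P,\mathcal Q)$ for which some $(g,f)\in\mathcal R$ has $f$ optimal in $\mathcal H$ for $\mathcal P$ and $\mathrm{Dis}(\mathcal P,\mathcal Q^{g,f})\le\Delta$. Over these pairs, the minimax excess error is at least a universal constant times*
$$
\min\Bigl\{1,\ \sqrt{\frac Dn},\ \Delta+\sqrt{\frac dn}+\sqrt{\frac Dm}\Bigr\}.
$$

## 6 Examples

### 6.1 Fine-tuning models

**Sparse parameter changes.** Let $x$ range over the rational vectors of dimension $p$, and let $f(x)=1_{(w+u)\cdot x>0}$, where $u$ has at most $s\ge1$ nonzero entries.

Suppose first that the source label is the score $g(x)=w\cdot x$. Every fiber is then contained in a union of $\binom ps$ classes of VC-dimension at most $s$, so $d\lesssim s\ln(ep/s)$. For $m\ge n\log_2n$, the error is $O(s\ln(ep/s)/n+p/m)$, whatever the marginal.

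Suppose instead that the source label is the sign $g(x)=1_{w\cdot x>0}$. Take $x_i=\mathbf e_i-\mathbf e_1$ for $i\ge2$, with $u=\mathbf e_1$, $w_1=0$ and $w_i\in\{1/2,2\}$. All source labels equal $1$ while the target labels are arbitrary, so $d\ge p-1$. In the worst case, hard source labels are therefore of no help, even when a single parameter changes.

**Shared representations.** Let $g(x)=W\phi(x)$ and $f(x)=1_{w\cdot\phi(x)>0}$, where $W$ is an injective matrix and $\phi\colon\mathcal X\to\mathbb R^k$ belongs to any class. On a fiber, $f$ is a homogeneous halfspace applied to fixed vectors that span at most $k$ dimensions. Hence $d\le k$.

**A source that cannot be learned.** Let $\mathcal X=\mathbb N\times[K]\times\mathbb N$, and call the first coordinate the block. A pair is specified as follows. On one block, $f=g$ and both depend only on the second coordinate. On all other blocks, $f=0$ and $g$ is arbitrary. The source class has infinite VC-dimension. But $D=K$, and $d=1$ because distinct vectors in a fiber have disjoint supports. The error is $O(1/n+K/m)$ for $m\ge n\log_2n$.

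### 6.2 Limits of loss minimization

**Sample reweighting.** Let $|\mathcal X|=D$, and let $\mathcal R$ consist of $(g,g)$ and $(g,1-g)$ for all binary $g$. Then $d=1$, and Theorem 6 gives the error $O(1/n+D/m)$. Take $f=1-g$ and a uniform marginal. For any non-negative sample weights, some minimizer of the weighted loss over $\mathcal H$ equals $g$ outside the target sample. Its error is at least $1-n/D$.

**Joint training.** Fitting a pair in $\mathcal R$ to both samples can fail too. Let $\mathcal X$ be finite with $|\mathcal X|\gg mn$. Keep only the pairs above in which $g$ takes the value $1$ at most $n$ times. Then $d=1$ and $D\le2n+1$, so the error $O(1/n+n/m)$ is achievable.

Take $g=f=0$ and a uniform marginal, and let $g'$ be the indicator of the target sample points. With high probability the two samples are disjoint. In that case $(g',1-g')$ fits both samples perfectly and has target error at least $1-n/|\mathcal X|$.

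## 7 Conclusion

For every relation between a source task and a binary target task, the conditional VC-dimension determines the number of target labels needed, and the paired density determines the number of source labels.

Three gaps remain. We do not know whether the term $d\ln m/m$ in Theorem 2 is needed when $m<n\log_2n$. The bounds for arbitrary domains match only up to a logarithm. Finally, our learners are not efficient in general, and it is open which relations admit efficient optimal ones.

## Appendix A. Related work

**Comparison of risks.** Awasthi et al. (2023) give discrepancy bounds for reweighting two labeled samples. Hanneke and Kpotufe (2019, 2024) obtain minimax and adaptive rates in terms of transfer exponents and moduli. Their learners need no relation as input, and our results do not subsume their strong modulus. Conversely, these comparisons do not credit a source whose good predictors are bad for the target. Chen and Feng (2026) show that reversed labels defeat support vector machines with non-negative weights. Our reweighting example is an elementary form of that phenomenon.

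**Structured relations.** Besides the works cited in Section 1, Du et al. (2017) study transformations of a source predictor. Cai and Wei (2021) and Reeve et al. (2021) give minimax rates for particular nonparametric models. These analyses use assumptions on the distributions, under which transfer can be easier than in our distribution-free setting. The mutual VC-dimension of Hu and Peale (2023) also concerns two classes, but in a problem with a single sample. Learning from doubly labeled points is a form of learning with privileged information (Vapnik and Vashist, 2009).

**Techniques.** The number $d$ is the VC-dimension of the partial concept class that maps $(x,g(x))$ to $f(x)$. Lemma 13 is due to Alon et al. (2021). Running a learner on all candidate labelings is an idea of Hopkins et al. (2022). Mansour et al. (2021) select among source-trained predictors with target data. The chain-rule analysis of Bayes errors goes back to Haussler, Kearns and Schapire (1994). Describing a random variable by its index in an independent sequence comes from channel simulation (Harsha et al., 2010).

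## Appendix B. Best-effort adaptation

### B.1 Tools

We use three known facts about a binary class $\mathcal G$ of VC-dimension $V$.

- **(F1)** It has at most $\binom{\ell}{\le V}\le(\ell+1)^V$ traces on $\ell$ points (Sauer, 1972).
- **(F2)** If $\mathcal G\subseteq\{0,1\}^\ell$, there is a rule predicting any one coordinate from the others that errs on at most $V$ coordinates of each vector in $\mathcal G$. In particular, $t$ i.i.d. realizable examples give expected error at most $V/(t+1)$ (Haussler, Littlestone and Warmuth, 1994).
- **(F3)** On $t$ i.i.d. examples, with probability at least $1-\delta$, empirical and true losses differ by at most $C\sqrt{(V+\ln(2/\delta))/t}$ uniformly over $\mathcal G$ (Talagrand, 1994). The expected uniform deviation is at most $C\sqrt{(V+1)/t}$. The latter bound also holds for sampling without replacement, by the convex comparison of Hoeffding (1963, Theorem 4), whose proof applies to vectors.

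Entropy $H$ and mutual information $I$ are in nats unless stated otherwise. Comparing with the distributions $2^{-a-1}$ and $6/(\pi^2K^2)$ gives, for integer random variables $a\ge0$ and $K\ge1$,
$$
H(a)\le1+\mathbb Ea,\qquad H(K)\le1+2\,\mathbb E\ln K. \tag{2}
$$

**Lemma 9.** *Suppose that each instance $\theta$ defines a finitely supported law of an observation and a bit to be predicted. Suppose that, for every finitely supported prior, some randomized rule has average error at most $\mathbb E\beta(\theta)$. Then one randomized rule has error at most $\beta(\theta)$ for all $\theta$.*

*Proof.* A rule assigns a probability to each observation, so the rules form a compact product of intervals. The error on $\theta$ is an affine function of finitely many coordinates. By von Neumann's minimax theorem, any finite set of the constraints can be met. By compactness, all of them can. ∎

**Lemma 10.** *Let $d\ge1$ and $s\ge0$ be integers. If a class has at most $\binom\ell{\le d}\binom\ell{\le s}$ traces on any $\ell$ points, then its VC-dimension is at most $10(d+s)$.*

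*Proof.* For $\ell=10(d+s)$, each factor is at most $2^{0.47\ell}$, because the binary entropy of $1/10$ is below $0.47$ bits. The product is smaller than $2^\ell$. ∎

The next lemma shows that advice can be replaced by labels.

**Lemma 11.** *Let $(O,W,v)$ be random, where $O$ determines a set $U$ of $k\ge2$ indices, $W$ is discrete and $v\in\{0,1\}^U$. Let $\mathcal G\subseteq\{0,1\}^U$ be nonempty and determined by $(O,W)$. Given all of these, let $u_1,\dots,u_k$ be a uniformly random ordering of $U$. Then $v(u_k)$ can be predicted from $O$, the ordering and $v(u_1),\dots,v(u_{k-1})$ with error probability at most*

*(a) $C\,(\mathbb E\,\mathrm{VC}(\mathcal G)+H(W))/k$, if $v\in\mathcal G$ almost surely;*

*(b) $\mathbb E\min_{h\in\mathcal G}\|h-v\|_1/k+C\sqrt{(d+H(W))/k}$, if $\mathrm{VC}(\mathcal G)\le d$ and $d\ge1$.*

*Proof.* Let $p_t$ be the probability that $v(u_{t+1})=1$ given $O$, the ordering and the first $t$ labels. Let $p'_t$ be the same probability given also $W$. By the chain rule,
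$$
\sum_{t=0}^{k-1}\mathbb E\,\mathrm{kl}(p'_t\|p_t)\le H(W).
$$
The interval $[k/4,k/2]$ contains at least $k/8$ integers. Fix one of them, $t$, with $\mathbb E\,\mathrm{kl}(p'_t\|p_t)\le8H(W)/k$.

Put $e(p)=\min\{p,1-p\}$. Moving $u_k$ to position $t+1$ leaves the ordering uniform, so the error $\mathbb E\,e(p_t)$ is achievable without $W$. The squared Hellinger distance is at most the relative entropy, which gives $\sqrt{e(p)}\le\sqrt{e(p')}+\sqrt{\mathrm{kl}(p'\|p)}$. Together with Pinsker's inequality, we obtain
$$
e(p)\le2e(p')+2\,\mathrm{kl}(p'\|p),\qquad e(p)\le e(p')+\sqrt{\mathrm{kl}(p'\|p)/2}. \tag{3}
$$
It remains to bound $\mathbb E\,e(p'_t)$. This is at most the error of any rule that knows $\mathcal G$ and the first $t$ labels.

For (a), apply (F2) to the trace of $\mathcal G$ on $\{u_1,\dots,u_{t+1}\}$. Given this set, $u_{t+1}$ is uniform in it. The error is thus at most $\mathbb E\,\mathrm{VC}(\mathcal G)/(t+1)$. The first inequality in (3) concludes.

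For (b), use the $h\in\mathcal G$ with the fewest errors on the first $t$ indices. Let $\Gamma$ be the largest difference, over $\mathcal G$, between the error rates on these indices and on $U$. The error rate of $h$ on $U$ exceeds the best one by at most $2\Gamma$. Since $t\le k-t$, its error rate on the remaining indices exceeds its rate on $U$ by at most $\Gamma$. The index $u_{t+1}$ is uniform among the remaining ones, and $\mathbb E\Gamma\lesssim\sqrt{d/k}$ by (F3). The second inequality in (3) and Jensen's inequality conclude. ∎

**Lemma 12.** *Let $\sigma$ be uniform on $\{0,1\}^k$.*

*(a) If the data carry at most $k/2$ bits of information about $\sigma$, then any estimate of $\sigma$ errs on an expected fraction at least $1/10$ of the coordinates.*

*(b) Let the inputs be uniform on $k$ points, and let the target label of point $i$ equal $\sigma_i$ with probability $1/2+\gamma$. Suppose that only $M$ of the examples have laws depending on $\sigma$, and that their labels are binary with probabilities $1/2\pm\gamma$. If $\gamma\le\min\{1/2,\sqrt{k/(12M)}\}$, then every learner has expected excess error at least $\gamma/5$ relative to $\sigma$.*

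*Proof.* (a) The conditional entropies of the coordinates average at least half a bit. Apply Fano's inequality and the concavity of the binary entropy.

(b) Each of the $M$ labels has relative entropy at most $4\gamma^2$ nats, hence at most $6\gamma^2$ bits, from a fair coin. The data therefore carry at most $k/2$ bits. The excess error is $2\gamma$ times the fraction of wrong coordinates, so (a) applies. ∎

### B.2 Proof of Lemma 1

Ignoring the source labels and applying (F2) gives $\sum_ie_i\le D$.

For the lower bound, let $k=\min\{D,m\}$, which we may assume positive. Take $k$ points shattered by $\mathcal H$. Choose one pair in $\mathcal R$ for each labeling $\sigma$ of them, and let $\sigma$ be uniform.

Reveal both labels on a random subset of $t=\lfloor k/(2\log_2(2|\mathcal Y|))\rfloor<k$ points. This carries at most $k/2$ bits. By Lemma 12(a), the Bayes error at a random point is at least $1/10$. It is zero at the revealed points, so it is also at least $1/10$ at a random unrevealed point. Hence a random subset of $t+1$ points has $\mathbb E\sum_ie_i\ge(t+1)/10$. ∎

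### B.3 Proof of Lemma 5

By Lemma 9, it suffices to prove the bounds on average over a finitely supported prior on $(g,f,j,v)$. The rule may depend on this prior. We write $g_A$ for the restriction of $g$ to a set $A$ of indices.

*Step 1: a block that reveals little.* Let $\Pi=(U_1,\dots,U_b)$ be a uniformly random ordered partition of the pool into sets of size $k$, independent of the instance. By the chain rule,
$$
\sum_{s=1}^bI\bigl(j;g_{U_s}\mid\Pi,g_{U_1},\dots,g_{U_{s-1}}\bigr)\le\ln|L| .
$$
Fix an $s$ whose term is at most $\kappa=\ln|L|/b$.

The learner generates $\Pi$ by taking $U_s$ to be the set underlying $U$ and splitting the other indices at random. From now on, $U$ denotes this set. The learner knows $O_0=(\Pi,g_{U_1},\dots,g_{U_{s-1}})$. The hidden source labels $y=g_U$ satisfy $I(j;y\mid O_0)\le\kappa$.

*Step 2: a radius.* Let $r$ be the number of indices in $U$ where $f$ and $j$ differ, and let $\lambda=\mathbb Er=k\,\mathbb E\rho(f,j)$. Put
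$$
a=\lceil r/(1+\lambda)\rceil,\qquad\bar r=(1+\lambda)a .
$$
Then $r\le\bar r$, $\mathbb E\bar r\le1+2\lambda$ and $\mathbb Ea\le2$. By (2), $H(a)\le3$. Therefore
$$
I(j,a;y\mid O_0)\le\kappa+3 .
$$

*Step 3: simulating the source labels.* Call $y'\in\mathcal Y^U$ *compatible* if the fiber $\mathcal H_{U,y'}$ contains a vector within Hamming distance $\bar r$ of $j_U$. The set of compatible vectors depends only on $(O_0,j,a)$. The true $y$ is always compatible, as $f_U$ shows.

Let $q$ be the probability of the compatible set under the law of $y$ given $O_0$. The law of $y$ given $(O_0,j,a)$ is supported on this set. Its relative entropy from the law given $O_0$ is therefore at least $\ln(1/q)$. Taking expectations,
$$
\mathbb E\ln(1/q)\le I(j,a;y\mid O_0)\le\kappa+3 .
$$

The learner draws $y^1,y^2,\dots$ independently from the law of $y$ given $O_0$. Let $O=(O_0,y^1,y^2,\dots)$. Let $K$ be the index of the first compatible draw, which the learner does not know. Given $(O_0,j,a)$, the index $K$ is geometric with mean $1/q$. Jensen's inequality gives $\mathbb E\ln K\le\kappa+3$. By (2), the advice $W=(K,a)$ satisfies
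$$
H(W)\le2\kappa+10 .
$$

*Step 4: removing the advice.* The fiber $\mathcal F=\mathcal H_{U,y^K}$ is determined by $(O,W)$ and has VC-dimension at most $d$. By the triangle inequality through $j_U$, the vector $f_U$ lies within distance $2\bar r$ of $\mathcal F$. The order of $U$ has not been used, so it is uniform given $(O,W,v)$, and Lemma 11 applies.

For (a), let $\mathcal G$ consist of all vectors within distance $2\bar r$ of $\mathcal F$. It contains $v_U=f_U$. By (F1) and Lemma 10, $\mathrm{VC}(\mathcal G)\le10(d+2\bar r)$. Lemma 11(a) bounds the error by $C(d+\lambda+\kappa)/k$.

For (b), let $\mathcal G=\mathcal F$. Then
$$
\mathbb E\min_{h\in\mathcal G}\|h-v_U\|_1/k\le\mathbb E\rho(v,f)+2(1+2\lambda)/k ,
$$
and Lemma 11(b) adds $C\sqrt{(d+\kappa)/k}$.

Since $\kappa/k=\ln|L|/N$ and $\lambda/k=\mathbb E\rho(f,j)$, both bounds follow. ∎

### B.4 Proof of Theorem 2

*A learner for doubly labeled data.* Let $m_1=\lfloor m/2\rfloor$, so that $m/2\le m_1+1\le m$. On any $m_1+1$ points, consider predicting $f$ at a uniformly random index from both labels at the other indices. By the definition of $\mu$ and Lemma 9, some rule has error at most $2\mu(m)/m$ for every pair in $\mathcal R$.

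Apply this rule after shuffling $m_1$ i.i.d. training points together with the test point. Rounding the resulting probability of predicting $1$ at most doubles the error. We obtain a deterministic learner whose expected disagreement with $f$ is at most $4\mu(m)/m$.

*The list.* Run this learner on the first $m_1$ source examples, once for each vector in their fiber, and let $L$ be the set of outputs. By (F1), $|L|\le m^d$. The labels given by $f$ belong to the fiber. The corresponding output $j$ satisfies $\mathbb E\,\mathcal P_X(j\ne f)\le4\mu(m)/m$.

*The pool.* Let $k=n+1$ and $b=1+\lfloor m/(2k)\rfloor$. Pool the test point, the $n$ target points and $(b-1)k\le m/2$ unused source points. Then $N=bk\ge m/2$. For the analysis only, attach to each pooled source point a target label drawn from $\mathcal P$ given its input. The pooled points and their target labels $v$ are then i.i.d. from $\mathcal P$, and independent of $(L,j)$.

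Shuffle the pool. Given the shuffled points and labels, the positions of the target points followed by that of the test point form a uniformly random ordered tuple. This is the pool game with instance $(g,f,j,v)$. Take expectations in Lemma 5, using
$$
\mathbb E\rho(v,f)=\mathcal L(\mathcal P,f),\qquad\mathbb E\rho(f,j)\le\frac{4\mu(m)}m,\qquad\frac{\ln|L|}N\le\frac{2d\ln m}m .
$$
Rule (a) gives the bound on $\mathsf{Err}$, and rule (b) gives the bound on $\mathsf{Exc}$. ∎

### B.5 Proof of Theorem 3

*The target terms.* Take $d$ points and source labels whose fiber is $\{0,1\}^d$. Choose one pair for each vector in the fiber, and draw the pair uniformly. For any fixed marginal on these points, the source sample is independent of the pair.

Give mass $1/(2n)$ to each point except the first, which receives the rest. Each light point is missed by the target sample with probability at least $1/2$, and its label is then a fair coin. Hence $\mathsf{Err}\ge(d-1)/(8n)$. With the uniform marginal, Lemma 12(b) with $k=d$ and $M=n$ gives $\mathsf{Exc}\gtrsim\sqrt{d/n}$. If $d>n$, use only $n$ of the points to get the last assertion of the theorem.

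*The source term.* Take points $x_1,\dots,x_k$ with $k\le m$ and a prior as in the definition of $\mu(m)$. Give mass $1/(2m)$ to each index $i\ge2$ and the rest to index $1$. Reveal the index and both labels of all $m+n\le2m$ examples, which can only help the learner.

An index $i\ge2$ is missed with probability at least $(1-\frac1{2m})^{2m}\ge1/4$. On that event, the error at $x_i$ is at least $e_i$. Since $e_1\le1/2$,
$$
\mathsf{Exc}\ge\mathsf{Err}\ge\frac{\mu(m)-1/2}{8m}.
$$
Finally, $1/m\le1/n\lesssim\mathsf{Err}$ by the first part. Hence $\mu(m)/m\lesssim\mathsf{Err}$. ∎

## Appendix C. Shifted and noisy domains

### C.1 Proof of Theorem 6

*Upper bound.* Since $g\in\mathcal H$, (F2) gives a source predictor $\hat g$ with $\mathbb E\,\mathcal Q_X(\hat g\ne g)\le D/m$. By (1), $\mathbb E\,\mathcal P_X(\hat g\ne g)\le BD/m+\Delta$.

Fix $\hat g$ and a pool $U$ of $n+1$ points. For a pair $(g,f)$, let $W$ be the minimum of $D$ and the number of disagreements between $g$ and $\hat g$ on $U$. If $W=D$, let $\mathcal G$ be the trace of $\mathcal H$ on $U$. Otherwise, let $\mathcal G$ be the union of the fibers $\mathcal H_{U,y}$ over all $y$ within Hamming distance $W$ of $\hat g_U$.

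In the second case, on any $\ell$ points there are at most $\binom\ell{\le W}$ source labelings, each with at most $\binom\ell{\le d}$ target labelings. By Lemma 10, in both cases $\mathrm{VC}(\mathcal G)\le10(d+W)$. Also $f_U\in\mathcal G$.

Under any prior, $H(W)\le1+\mathbb EW$ by (2). Lemmas 11(a) and 9 therefore give a rule that predicts $f$ at a random index of $U$ from the other target labels, with error at most $C(d+W)/n$ for every pair. Apply it to the shuffled target and test points. The bound follows from $d\le D$ and
$$
\mathbb EW\le\min\{D,\ (n+1)(BD/m+\Delta)\}.
$$

*Lower bound.* The bound $(d-1)/(8n)$ of Appendix B.5 uses equal marginals and holds for all $m$. It settles the case $D<5$.

For $D\ge5$, let $k=D-1$ and take shattered points $x_0,\dots,x_k$. For each $\sigma\in\{0,1\}^k$, choose a pair with $f(x_0)=0$ and $f(x_i)=\sigma_i$, and let $\sigma$ be uniform. Put
$$
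\alpha=\min\Bigl\{1,\ \frac k{8n},\ \Delta+\frac{Bk}{8m}\Bigr\},\qquad\beta=\frac{(\alpha-\Delta)_+}B .
$$
Spread target mass $\alpha$ and source mass $\beta$ uniformly over $x_1,\dots,x_k$, and put the rest on $x_0$. Since $\beta\le\alpha\le B\beta+\Delta$, condition (1) holds.

The inputs are independent of $\sigma$. Given them, the data are determined by $g(x_0)$ and one bit for each example outside $x_0$. They therefore carry at most $1+\alpha n+\beta m\le1+k/4\le k/2$ bits. By Lemma 12(a), the error is at least $\alpha/10$. Combining the two lower bounds completes the proof. ∎

### C.2 Proof of Theorem 7

**Lemma 13** (Alon et al., 2021)**.** *For any source sample $(x_i,y_i)_{i\le m}$, there is a set $\Phi\subseteq\{0,1\}^m$ of size at most $(m+1)^{d\log_2(m+1)}$ with the following property. For every $(g,f)\in\mathcal R$, some $u\in\Phi$ satisfies $u_i=f(x_i)$ whenever $y_i=g(x_i)$.*

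*Proof.* Associate with each pair the partial vector $a$ that equals $f(x_i)$ where $y_i=g(x_i)$ and is undefined elsewhere. For a family $\mathcal A$ of such vectors, let $s(\mathcal A)$ count the index sets that it shatters. Then $s(\mathcal A)\le(m+1)^d$, and $s(\mathcal A)\ge1$ if $\mathcal A$ is nonempty.

Let $\mathcal A_{i,c}$ be the subfamily with value $c$ at index $i$. We have $s(\mathcal A_{i,0})+s(\mathcal A_{i,1})\le s(\mathcal A)$. Indeed, a set shattered by both subfamilies is shattered by $\mathcal A$ both with and without $i$.

To complete $a$, start from the family of all partial vectors and scan the indices. At index $i$, propose the bit $c$ that maximizes $s(\mathcal A_{i,c})$, with ties broken toward $0$. If $a_i=1-c$, output $1-c$ and replace $\mathcal A$ by $\mathcal A_{i,1-c}$. Otherwise output $c$.

Each correction at least halves $s(\mathcal A)$, and $a$ stays in $\mathcal A$. There are thus at most $d\log_2(m+1)$ corrections, and their positions determine the output. ∎

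*Proof of Theorem 7.* For each $u\in\Phi$, let $h_u\in\mathcal H$ minimize the number of errors on $(x_i,u_i)_{i\le m}$. Add to this list an empirical minimizer over $\mathcal H$ for the first half of $S'$. Return the member of the list with the fewest errors on the second half.

Fix $(g,f)$. Let $w_i$ be the translated labels, so that the $(x_i,w_i)$ are i.i.d. from $\mathcal Q^{g,f}$. Take $u$ as in Lemma 13. If $u_i\ne w_i$, then $y_i\ne g(x_i)$, so $w_i=1-f(x_i)$ and $u_i=f(x_i)$. Hence, for all $h$ and $i$,
$$
1_{h(x_i)\ne w_i}-1_{f(x_i)\ne w_i}\le1_{h(x_i)\ne u_i}-1_{f(x_i)\ne u_i}.
$$
Summing over $i$ shows that $h_u$ makes no more errors than $f$ on the translated sample. By (F3), with probability at least $1-\delta/4$,
$$
\mathcal L(\mathcal Q^{g,f},h_u)\le\mathcal L(\mathcal Q^{g,f},f)+\epsilon_m .
$$
The list is independent of the second half of $S'$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$, the returned predictor is within $\epsilon'$ of the best member. This proves the first inequality. The second follows by applying the definition of the discrepancy to $h$ and to $f$.

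Finally, the list is contained in $\mathcal H$. Applying (F3) to each half of $S'$, with failure probability $\delta/4$ each, gives the last assertion. ∎

### C.3 Proof of Theorem 8

We apply Lemma 12(b) three times. In each case, both marginals are uniform on $k$ points. For each $\sigma$, we fix a pair $(g,f)$ with $f=\sigma$ on these points, so $f$ is optimal for $\mathcal P$.

1. Take $k=D$ shattered points and let the source labels be fair coins. The labels of $\mathcal Q^{g,f}$ are then fair coins too, and $\mathrm{Dis}(\mathcal P,\mathcal Q^{g,f})=\gamma$. With $M=n$, the excess error is $\gtrsim\min\{1,\Delta,\sqrt{D/n}\}$.

2. Take the same points and let each source label equal $g(x)$ with probability $1/2+\gamma$. Then $\mathcal Q^{g,f}=\mathcal P$. With $M=m+n$, the excess error is $\gtrsim\min\{1,\sqrt{D/m},\sqrt{D/n}\}$.

3. Take $k=d$ points with a full fiber, choose all pairs from that fiber, and use the source noise of case 2. Again $\mathcal Q^{g,f}=\mathcal P$, but now $\mathcal Q$ does not depend on $\sigma$. With $M=n$, the excess error is $\gtrsim\min\{1,\sqrt{d/n}\}$.

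The largest of the three bounds is at least a universal constant times the expression in the theorem. ∎
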